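# The minimax two-phase design for a censored cohort is a nested case-control study with a declining fraction of cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested case-control (NCC) studies often assay only some of the events in a cohort. Weighting methods exist for these studies, but they do not say when events should be left out, which ones, or whether another design would do better. We answer these questions for a worst-case criterion. Assuming that the marker multiplies the cohort's hazard by at most $\Gamma$, we find the smallest number of assays that guarantees a prescribed precision, relative to the full cohort, for all smooth parameters at once. The unique optimal inclusion probabilities are those of an NCC design, supplemented by a random subcohort that may be arbitrarily small. The fraction of events taken as cases is nonincreasing in time, and each case receives on average at least $\sqrt\Gamma$ controls. The design is computed from follow-up data, without pilot assays. No sequentially adaptive design, combined with any estimator, gives the guarantee with fewer assays. We also obtain an exact condition for when all events should be assayed, and a simple rule whose cost is within a factor $4/3$ of the optimum.

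## 1 Introduction

Large cohorts store specimens so that new biomarkers can be evaluated once outcomes have accrued. Assays are costly and use up specimens, so they are run on a subset. The NCC design (Thomas, 1977) takes each subject with an event as a case and draws $m$ controls from those still at risk. Inverse probability weighting (IPW; Samuelsen, 1997) then yields estimates of regression coefficients, absolute risks and accuracy measures.

When events are numerous, assaying all of them may be unaffordable. Zhou et al. (2021, 2022) developed weights and variance estimates for studies in which a constant fraction of the events become cases. Edelmann et al. (2020) compared such designs by simulation, and López-Nieto-Veitch et al. (2026) studied estimated weights for them. This leaves open how the assays should have been allocated in the first place.

Existing design theory gives partial answers. Under the null, the matched analysis has efficiency $m/(m+1)$ (Ury, 1975; Goldstein and Langholz, 1992), and square-root rules for choosing $m$ are classical (Gail et al., 1976). These results concern one coefficient within one family of designs. Tao et al. (2020) optimized over two-phase designs for a regression coefficient when the marker effect is small. Chen and Lumley (2022) and Keret and Gorfine (2023) derived sampling probabilities from the influence function of a specified estimator. Closest to our aim, Wang et al. (2023) constructed a maximin design for finitely many parameters, estimated from pilot assays.

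A biomarker study is usually analyzed under several models, at several horizons and with several accuracy measures, and its sample is often fixed before any marker value is seen. In this manuscript we therefore ask for the cheapest design that protects every parameter under every marker distribution with bounded relative hazard. We solve this problem exactly, and the solution is risk-set sampling with subsampled cases. To our knowledge, this is the first exact optimality theorem for NCC sampling among all two-phase designs.

Section 2 states the criterion and the main results. Section 3 compares the optimum with existing designs, Section 4 gives a numerical illustration, and Section 5 discusses limitations. The proofs are in the Appendices.

## 2 Model Specification and Design

### 2.1 Notation

The cohort consists of $N$ independent and identically distributed subjects. Each has an event time $T^\dagger$, a censoring time $C\le\tau$, and a marker $Z$ in an arbitrary measurable space. We observe $X=(T,\delta)$ for everyone, where $T=\min(T^\dagger,C)$ and $\delta=I(T^\dagger\le C)$. We observe $Z$ only for assayed subjects.

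Given $Z=z$, the times $T^\dagger$ and $C$ are independent. Their hazards on $[0,\tau)$ are $\lambda(t\mid z)$ and $c(t\mid z)$, both bounded in $t$. Subjects still at risk at $\tau$ are censored there. Write $S(t\mid z)=P(T\ge t\mid Z=z)$.

Let $\lambda(t)$ and $c(t)$ be the event and censoring rates among all subjects at risk, and put $S(t)=P(T\ge t)$ and $\Lambda(t)=\int_0^t\lambda$. These depend only on the law $P_X$ of $X$, so they can be estimated before any assay. We assume that $\lambda$ and $c$ are continuous and positive on $[0,\tau]$.

The relative hazard is $\rho(t,z)=\lambda(t\mid z)/\lambda(t)$. Fix $\Gamma>1$, and let $\mathcal P$ be the set of all such laws of $(Z,X)$ that have the given $P_X$ and satisfy $\rho\le\Gamma$. No regression model is imposed, and censoring may depend on the marker.

### 2.2 The efficiency guarantee

Let $\varphi(Z,T,\delta)$ be the influence function of a full-cohort estimator. Define

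$$H(t,z)=E(\varphi\mid Z=z,T\ge t),\qquad h=\varphi(z,t,1)-H,\qquad k=\varphi(z,t,0)-H .$$

The usual martingale decomposition (Efron and Johnstone, 1990; see Appendix A) gives $E\varphi^2=\sigma_1^2+\sigma_0^2$, where

$$\sigma_1^2=E\int_0^\tau S(t\mid Z)\lambda(t\mid Z)h^2\,dt,\qquad \sigma_0^2=EH(0,Z)^2+E\int_0^\tau S(t\mid Z)c(t\mid Z)k^2\,dt. \tag{1}$$

The part $\sigma_1^2$ comes from learning the risk given the marker. The part $\sigma_0^2$ comes from learning the distributions of the marker and of censoring. For the coefficients of a correctly specified Cox model, and the absolute risks derived from it, $\sigma_0^2=0$. Accuracy measures such as the AUC generally have both parts.

A *design* is an inclusion probability $p(X)\in(0,1]$. We write $p_1(t)=p(t,1)$ for events and $p_0(t)=p(t,0)$ for non-events. Its *cost* is $Ep$, the fraction of the cohort assayed. Under independent sampling, the IPW version of the estimator has asymptotic variance $E(\varphi^2/p)$.

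**Definition.** Fix $0<r_0<r<1$. A design *guarantees* $(r,r_0)$ if

$$E(\varphi^2/p)\le \sigma_1^2/r+\sigma_0^2/r_0 \tag{2}$$

for every $P\in\mathcal P$ and every $\varphi$ with mean zero and finite variance.

Thus $r$ is the guaranteed efficiency for the risk model. If only the risk model matters, $r_0$ can be taken arbitrarily small. Simple random sampling gives the guarantee at cost $r$.

### 2.3 NCC designs and their weights

An NCC design is specified by a case fraction $\pi(t)\in(0,1]$ and a bounded mean number of controls $m(t)>0$. It has three steps, using independent draws.

1. Each subject enters a subcohort with probability $r_0$.
2. Each event $i$ becomes a case, written $V_{1i}=1$, with probability $\pi(T_i)$.
3. For each case $i$, each of the $n_i$ subjects with $T_j>T_i$ becomes a control with probability $\min\{1,m(T_i)/n_i\}$.

Let $V_j=1$ if subject $j$ is selected in any step. We use the weight $w_j=V_j/q_j$, where

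$$q_j=1-(1-r_0)\{1-\delta_j\pi(T_j)\}\prod_{i:\,T_i<T_j}\bigl[1-V_{1i}\min\{1,m(T_i)/n_i\}\bigr]. \tag{3}$$

This extends the Horvitz–Thompson weight of Zhou et al. (2022). The large-sample counterpart of $q_j$, which we also call an NCC design, is the function $p$ determined by

$$p_0(0)=r_0,\qquad p_1=p_0+(1-p_0)\pi,\qquad p_0'=\lambda m\,(p_1-p_0). \tag{4}$$

### 2.4 Which designs give the guarantee

Our first result extends the $m/(m+1)$ rule to arbitrary parameters and marker effects. It needs no bound on $\rho$.

**Proposition 1.** *For the design (4) and any square-integrable $\varphi$,*

$$E(\varphi^2/p)\le\frac{\sigma_0^2}{r_0}+E\int_0^\tau\frac{S(t\mid Z)\lambda(t\mid Z)h^2}{R(t,Z)}\,dt,\qquad R=\frac{m\,p_1+\rho\,p_0}{m+\rho}.$$

The local efficiency $R$ equals $m/(m+\rho)$ when $p_1=1$ and $p_0=0$. It grows as controls accumulate, because a subject assayed once serves in every later risk set. A design with constant $\pi$ and $m$ therefore buys more precision at late times than the guarantee requires.

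**Theorem 1.** *Let $p$ be any design with $\inf_t p_1(t)>r$. Define $D$ by the linear equation*

$$\Bigl(\frac1D\Bigr)'=\Gamma\lambda\Bigl(\frac1D+\frac1{p_1-r}\Bigr),\qquad D(0)=D_0:=r-r_0. \tag{5}$$

*Then $p$ guarantees $(r,r_0)$ if and only if $p_0(t)\ge r-D(t)$ for almost every $t<\tau$ and for $t=\tau$. The design with the same $p_1$ and with $p_0=r-D$ is the NCC design with*

$$m=\frac{\Gamma D}{p_1-r},\qquad \pi=\frac{p_1-p_0}{1-p_0}.$$

We call these NCC designs *tight*. They are the designs for which $R$ equals $r$ at all times when $\rho=\Gamma$.

### 2.5 The optimal design

Consider the following equations for positive functions $D$ and $v$ on $[0,\tau]$:

$$\begin{aligned}
m&=\max\bigl\{\sqrt{\Gamma/v},\ \Gamma D/(1-r)\bigr\},\\
D'&=-\lambda D(\Gamma+m), & D(0)&=D_0,\\
v'&=\lambda v(1+\Gamma+2m)-c(1-v), & v(\tau)&=1.
\end{aligned} \tag{6}$$

**Theorem 2.** *System (6) has a unique solution, and $v\le1$. Put*

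$$p_0^*=r-D,\qquad p_1^*=r+\Gamma D/m,\qquad b^*=Ep^*.$$

*Then $p^*$ is a tight NCC design, and it guarantees $(r,r_0)$. Every design $p$ that guarantees $(r,r_0)$ satisfies*

$$Ep\ \ge\ b^*+E\{(p-p^*)^2/p\}.$$

*In particular, $p^*$ is the unique design of least cost. If $\sqrt\Gamma D_0\le1-r$, then $m=\sqrt{\Gamma/v}$ throughout and $b^*=r-D_0v(0)$.*

The optimality extends beyond IPW and beyond fixed designs. In an *adaptive design*, the investigator sees $X_1,\dots,X_N$ and an independent random seed, and then assays subjects one at a time. Each choice, including when to stop, may depend on all results so far. Let $n_N$ be the number of assays.

**Theorem 3.** *Let $b<b^*$. There are a path $\{P_s:0\le s\le s_0\}\subset\mathcal P$ with a binary marker, a parameter $\theta$ with bounded influence function $\varphi$ at $P_0$, and a constant $K$ with the following property. For all adaptive designs with $\sup_sE_sn_N\le bN$, and all estimators $\hat\theta_N$,*

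$$\liminf_{N\to\infty}\ \sup_{0\le s\le K/\sqrt N}N\,E_s\{\hat\theta_N-\theta(P_s)\}^2\ >\ \sigma_1^2/r+\sigma_0^2/r_0 .$$

*The parameter is a linear combination of the marker's prevalence and a weighted cumulative hazard among its carriers.*

The path and the parameter are chosen before the design. So the bound applies even to an investigator who is told both in advance.

**Remark 1.** The laws used for the lower bounds in Theorems 2 and 3 satisfy $c(t\mid z)\le c(t)/v(t)$. Both theorems therefore remain true if $\mathcal P$ is restricted by $c(t\mid z)\le\Psi c(t)$, for any $\Psi\ge1/\min v$. This threshold tends to one as events become rare (Appendix E).

**Remark 2.** Underestimating $\Gamma$ has a limited effect. For a tight design, $R\ge r\min(1,\Gamma/\rho)$ whatever the value of $\rho$.

**Remark 3.** Suppose that a matching variable $W$ with finitely many values is known for everyone, and that the assumptions hold within its strata. Then $\Gamma$ need only bound the marker's relative hazard within strata. The optimum is the matched NCC design that solves (6) in each stratum (Appendix C.3).

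### 2.6 Asymptotic variance of IPW estimators

In practice, (6) is solved with continuous, uniformly consistent estimates of $\lambda$ and $c$ computed from $X_1,\dots,X_N$. The steps of Section 2.3 are then run with the resulting $\hat\pi$ and $\hat m$. Write $f_j=f(Z_j,X_j)$ and $\hat Pf=\sum_jw_jf_j/\sum_jw_j$.

**Theorem 4.** *Under this procedure, $n_N/N\to b^*$ in probability. For every pointwise measurable $P$-Donsker class, $\sqrt N(\hat P-P)$ converges weakly to a centered Gaussian process with covariance*

$$E\{(f-Pf)(g-Pg)/p^*\}.$$

*Also, $N^{-1}\sum_jw_j^2f_j^2\to E(f^2/p^*)$ in probability whenever $Ef^2<\infty$.*

By the delta method, the weighted plug-in estimator of a Hadamard differentiable parameter has asymptotic variance $E(\varphi^2/p^*)$, and so satisfies (2). Together, Theorems 2–4 show that $b^*$ is the exact price of the guarantee.

## 3 Comparison with Existing Designs

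The first corollary says when events should be left out, and which ones.

**Corollary 1.** *The optimal case fraction $\pi$ is nonincreasing, and $m\ge\sqrt\Gamma$. The optimal design assays all events if and only if*

$$(1+\sqrt\Gamma)(r-r_0)\ \ge\ (1-r_0)\,e^{\Gamma\Lambda(\tau)} . \tag{7}$$

Hence, once $\Gamma\Lambda(\tau)\ge\log(1+\sqrt\Gamma)$, assaying all events is not optimal for any $r<1$. For $\Gamma=4$ this happens when the risk $1-e^{-\Lambda(\tau)}$ exceeds about 24%.

The next corollary shows that constant-rate designs, as studied by Zhou et al. (2021), are the rare-event limit of the optimum.

**Corollary 2.** *(a) For the design (4) with constant $\pi$ and $m$, the largest $r$ for which it guarantees $(r,r_0)$ is*

$$r_0+(1-r_0)\,\pi\,\frac{m}{m+\Gamma}.$$

*(b) As $\Lambda(\tau)\to0$, the optimal design satisfies, uniformly in $t$,*

$$\pi\to\min\Bigl\{1,\frac{(1+\sqrt\Gamma)D_0}{1-r_0}\Bigr\},\qquad m\to\max\Bigl\{\sqrt\Gamma,\frac{\Gamma D_0}{1-r}\Bigr\}.$$

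So for rare events and a negligible subcohort, cases should be subsampled exactly when the budget is below $1+\sqrt\Gamma$ assays per event.

Finally, setting $v\equiv1$ in the first two lines of (6) gives a tight design $p^\circ$ that does not depend on the censoring rate. When $\sqrt\Gamma D_0\le1-r$, this *simple rule* is

$$m=\sqrt\Gamma,\qquad \pi(t)=\frac{(1+\sqrt\Gamma)D(t)}{1-r+D(t)},\qquad D(t)=D_0\,e^{-(\Gamma+\sqrt\Gamma)\Lambda(t)} .$$

**Corollary 3.** *For all $\lambda$, $c$, $r$ and $r_0$, the design $p^\circ$ guarantees $(r,r_0)$, and*

$$Ep^\circ-r_0\ \le\ \Bigl(1+\frac{\sqrt\Gamma}{1+\sqrt\Gamma+\Gamma}\Bigr)(b^*-r_0)\ \le\ \frac43\,(b^*-r_0).$$

## 4 Numerical Illustration

Take $\Gamma=4$ and $r=1/4$, and let $r_0$ and the censoring rate before $\tau$ tend to zero. Table 1 compares five designs with this guarantee. The last is the case-cohort design (Prentice, 1986) with the smallest subcohort that Theorem 1 permits. The entries come from closed forms in $L=\Lambda(\tau)$; no simulation is involved.

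**Table 1.** Percentage of the cohort assayed. Simple random sampling needs 25%.

| Design | Cost | $L=0.03$ | $0.10$ | $0.20$ | $0.30$ |
|---|---|---|---|---|---|
| Optimal | $\frac14\{1-(1.8e^{-2.5L}-0.8)^2\}$ | 6.1 | 15.9 | 22.9 | 24.9 |
| Simple rule | $\frac9{28}(1-e^{-7L})$ | 6.1 | 16.2 | 24.2 | 28.2 |
| NCC, $\pi=3/4$, $m=2$ | $0.9(1-e^{-2.5L})$ | 6.5 | 19.9 | 35.4 | 47.5 |
| NCC, $\pi=1$, $m=4/3$ | $1-e^{-7L/3}$ | 6.8 | 20.8 | 37.3 | 50.3 |
| Case-cohort | $1-3e^{3L}/(4e^{4L}-1)$ | 6.5 | 18.5 | 30.8 | 39.9 |

For rare events the five designs have similar costs. For common events the two constant-rate NCC designs need about twice as many assays as the optimum, whose cost approaches that of random sampling.

## 5 Discussion

Subsampling cases is usually presented as a concession to cost. Under criterion (2) it is part of the optimal design whenever (7) fails, even if the budget would cover every event. The omitted events should be mainly late ones, because controls drawn earlier already represent the late risk sets.

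The criterion is a worst case. An investigator who has one target parameter, and who trusts a regression model or the independence of censoring and marker, may do better with a tailored design such as that of Tao et al. (2020). Theorem 4 concerns controls drawn independently within risk sets, so the size of a matched set is random. We have not treated delayed entry or caliper matching.

## Appendices

### A. Proof of Proposition 1

The argument is a completion of squares, as in linear-quadratic control. Fix $z$, and write $S_z,\lambda_z,c_z$ for the conditional quantities. We have

$$S_z(t)H(t)=\int_t^\tau S_z(s)\{\lambda_z(s)\varphi(z,s,1)+c_z(s)\varphi(z,s,0)\}\,ds+S_z(\tau)\varphi(z,\tau,0).$$

So $H$ is absolutely continuous, $H'=-\lambda_zh-c_zk$, and $H(\tau)=\varphi(z,\tau,0)$. Also,

$$E(\varphi^2/p\mid z)=\int_0^\tau S_z\Bigl\{\lambda_z\frac{(H+h)^2}{p_1}+c_z\frac{(H+k)^2}{p_0}\Bigr\}dt+\frac{S_z(\tau)H(\tau)^2}{p_0(\tau)} .$$

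Write the last term as $H(0)^2/p_0(0)+\int_0^\tau(S_zH^2/p_0)'\,dt$. With $\Delta=p_1-p_0\ge0$, equation (4) gives

$$E(\varphi^2/p\mid z)=\frac{H(0)^2}{p_0(0)}+\int_0^\tau S_z\Bigl(\frac{c_zk^2}{p_0}+\lambda J\Bigr)dt,$$

where

$$J=\rho\Bigl\{\frac{(H+h)^2}{p_1}-\frac{H^2+2Hh}{p_0}\Bigr\}-\frac{m\Delta H^2}{p_0^2}.$$

Taking $p\equiv1$ in this computation proves (1). In general, put $A=mp_1+\rho p_0$. Comparing the coefficients of $H^2$, $Hh$ and $h^2$ shows that

$$J=\frac{\rho h^2}{R}-\frac{\Delta}{p_1A}\Bigl(\frac{AH}{p_0}+\rho h\Bigr)^2\le\frac{\rho h^2}{R}.$$

Now use $p_0\ge r_0$ and average over $Z$. ∎

### B. Proof of Theorem 1

#### B.1 Sufficiency

Let $p_0=r-D$ and $m=\Gamma D/(p_1-r)$. Equation (5) becomes $D'=-\lambda D(\Gamma+m)$. Since $p_1-p_0=D(1+\Gamma/m)$, this is (4).

Moreover, $mp_1+\Gamma p_0=r(m+\Gamma)$. As $R$ decreases in $\rho$, we get $R\ge r$ on $\mathcal P$, and Proposition 1 gives (2). Increasing $p_0$ preserves (2).

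For $\rho>\Gamma$, the same identity gives $R\ge r(m+\Gamma)/(m+\rho)\ge r\Gamma/\rho$. This proves Remark 2.

#### B.2 A family of least favorable parameters

Let $p$ be tight. Let $Q$ be the law of $X$ with event hazard $\Gamma\lambda$ and any bounded censoring hazard $c_Q$, and put $S_Q(t)=Q(T\ge t)$. Define the bounded functions

$$\xi=\frac1{r-p},\qquad U=p\,\xi=r\xi-1 .$$

Thus $\xi_0(t):=\xi(t,0)=1/D(t)>0$ and $\xi_1(t):=\xi(t,1)=-m(t)/\{\Gamma D(t)\}<0$. Put $a=E_QU$ and $B=E_Q(U^2/p)$.

For small $\varepsilon>0$, define a law $P^\varepsilon$ with a binary marker by

$$X\sim P_X,\qquad P^\varepsilon(Z=1\mid X)=e(X):=\varepsilon\,\frac{dQ}{dP_X}(X).$$

The density $dQ/dP_X$ is bounded. Carriers have prevalence $\varepsilon$ and law $Q$. The rate $\lambda(t)$ is an average of the carrier and non-carrier hazards, so the latter is at most $\lambda(t)$. Hence $P^\varepsilon\in\mathcal P$. Put $\varphi^\varepsilon=ZU-\varepsilon a$.

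**Lemma 1.**

1. *$E_Q(\xi\mid T\ge t)=\xi_0(t)$, $\ a=r_0/D_0$, and $B=\operatorname{Var}_Q(U)/r+a^2/r_0$.*
2. *Under $P^\varepsilon$, the function $\varphi^\varepsilon$ satisfies $\sigma_1^2/r+\sigma_0^2/r_0\le\varepsilon B$.*
3. *Every design $\tilde p$ that guarantees $(r,r_0)$ satisfies $E_Q(U^2/\tilde p)\le B$.*

*Proof.* By (5), $(S_Q\xi_0)'=-S_Q(\Gamma\lambda\xi_1+c_Q\xi_0)$. Integrating from $t$ to $\tau$ gives the first identity. Hence $E_Q\xi=1/D_0$ and $a=r/D_0-1=r_0/D_0$. Then

$$B=E_Q(U\xi)=r\operatorname{Var}_Q(\xi)+\frac r{D_0^2}-\frac1{D_0}=\frac{\operatorname{Var}_Q(U)}r+\frac{a^2}{r_0}.$$

The first identity also shows that $k=0$ for $\varphi^\varepsilon$. So $\sigma_1^2=\varepsilon\operatorname{Var}_Q(U)$ and $\sigma_0^2=\varepsilon(1-\varepsilon)a^2$, which proves part 2.

Apply (2) to $\varphi^\varepsilon$ and keep only the carriers on the left side. This gives $E_Q\{(U-\varepsilon a)^2/\tilde p\}\le B$. Part 3 follows from Fatou's lemma as $\varepsilon\to0$. ∎

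#### B.3 Necessity

Suppose that $\tilde p$ guarantees $(r,r_0)$ and that $\inf\tilde p_1>r$. Let $p$ be the tight design with $p_1=\tilde p_1$. By Lemma 1, for every bounded $c_Q$,

$$E_Q\{(1-\delta)\,U^2\,(1/\tilde p_0-1/p_0)\}\le0. \tag{8}$$

Taking $c_Q=0$ gives $\tilde p_0(\tau)\ge p_0(\tau)$.

Suppose that $\mathcal A=\{t<\tau:\tilde p_0\le p_0-\eta\}$ has Lebesgue measure $|\mathcal A|>0$ for some $\eta>0$. Take $c_Q=\ell\,I_{\mathcal A}$ for a constant $\ell$. Censoring in $\mathcal A$ has probability at least $e^{-\Gamma\Lambda(\tau)}(1-e^{-\ell|\mathcal A|})$, and there the integrand in (8) is at least $\eta\,r_0^2/D_0^2$. The only other censoring occurs at $\tau$. It has probability at most $e^{-\ell|\mathcal A|}$, and the integrand there does not depend on $\ell$ and is bounded below. So (8) fails for large $\ell$, a contradiction. ∎

### C. Optimality

#### C.1 Proof of Theorem 2

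*Existence.* Replace $D$ by $\min(D,r)$ in the formula for $m$, and solve (6) backward from $v(\tau)=1$ and $D(\tau)=\eta\ge0$.

At $v=1$ we have $v'>0$. Since $vm\le\sqrt{\Gamma v}+v\Gamma r/(1-r)$, there is a $v_*\in(0,1)$ such that $v'<0$ whenever $0<v\le v_*$. It depends only on $\Gamma$, $r$, $\max\lambda$ and $\min c$. So the backward solution keeps $v$ in $[v_*,1]$.

On this region $m$ is bounded and the system is locally Lipschitz. The solution therefore exists on $[0,\tau]$ and is continuous in $\eta$. We have $D(0)=0$ when $\eta=0$, and $D(0)\ge\eta$ always. Hence some $\eta>0$ gives $D(0)=D_0$. Then $D\le D_0<r$, so the truncation is inactive. The same invariance argument shows that every solution of (6) has $v_*\le v\le1$.

For any solution, $r<p_1^*\le1$ and (5) holds. So $p^*$ is tight and guarantees $(r,r_0)$.

*Minimality.* Apply Appendix B.2 to $p^*$ with $c_Q=c/v$. By (6),

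$$(\log vD^2)'=-(\Gamma-1)\lambda-c\,(1/v-1)=(\log S_Q/S)' . \tag{9}$$

Thus $S_Q/S=vD^2/\kappa$, where $\kappa=v(0)D_0^2$. Define $\psi=\kappa\,\xi^2\,dQ/dP_X$.

The density $dQ/dP_X$ equals $\Gamma S_Q/S$ at events, $S_Q/(vS)$ at censorings before $\tau$, and $S_Q/S$ at $\tau$. Using $v(\tau)=1$, we find $\psi(t,0)=1$ and $\psi(t,1)=vm^2/\Gamma$. The definition of $m$ now gives

$$\psi\ge1\ \text{everywhere},\qquad \psi=1\ \text{wherever }p^*<1. \tag{10}$$

Let $p$ guarantee $(r,r_0)$. Part 3 of Lemma 1, multiplied by $\kappa$, reads $E(\psi p^{*2}/p)\le E(\psi p^*)$. Since $p^{*2}/p=2p^*-p+(p-p^*)^2/p$, we obtain from (10) that

$$E\frac{(p-p^*)^2}{p}\ \le\ E\frac{\psi(p-p^*)^2}{p}\ \le\ E\{\psi(p-p^*)\}\ \le\ E(p-p^*).$$

This is the stated inequality.

*Uniqueness.* Any two solutions of (6) give designs of least cost, so the designs coincide. They therefore have the same $D$ and $m$. Given $m$, the equation for $v$ is linear, so they also have the same $v$.

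*The cost formula.* If $\sqrt\Gamma D_0\le1-r$, then $\Gamma D/(1-r)\le\sqrt\Gamma\le\sqrt{\Gamma/v}$. So $m=\sqrt{\Gamma/v}$ and $vm=\Gamma/m$. By (6), $(SvD)'=SD(\lambda vm-c)$. Therefore

$$b^*=r+\int_0^\tau SD\,(\lambda\Gamma/m-c)\,dt-S(\tau)D(\tau)=r-D_0v(0).\qquad∎$$

#### C.2 Proof of Theorem 3

We use the van Trees inequality (Gill and Levit, 1995); for its use with adaptive experiments, see Armstrong (2022). For a regular model with information $I(s)$, a continuously differentiable target $\theta(s)$, and a smooth prior $\nu$ that vanishes at the ends of its support and has information $I(\nu)$, it states that

$$\int E_s\{\hat\theta-\theta(s)\}^2\,d\nu\ \ge\ \frac{(\int\theta'\,d\nu)^2}{\int I(s)\,d\nu+I(\nu)} .$$

Keep $Q,\xi,U,a,B,\kappa,\psi$ from Appendix C.1. By (10),

$$E(\psi-1)=E\{p^*(\psi-1)\}=\kappa B-b^*.$$

Put $B_1=\{b+E(\psi-1)\}/\kappa$, so that $B_1<B$. Choose $\eta>0$ with $(1+\eta)B_1<B$.

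*The path.* Define $P_s$ by $X\sim P_X$ and $P_s(Z=1\mid X)=e(X)\{1+s\xi(X)\}$. By Lemma 1, carriers have censoring hazard $c/v$ and event hazard

$$\Gamma\lambda\,\frac{1+s\xi_1}{1+s\xi_0}.$$

Since $\xi_1<0<\xi_0$ and $\Gamma>1$, this lies in $[\lambda,\Gamma\lambda]$ for small $s\ge0$. The non-carrier event and censoring hazards are then at most $\lambda$ and $c$. So $P_s\in\mathcal P$, and the bound on censoring in Remark 1 holds.

*The parameter.* Let $h_U=r(\xi_1-\xi_0)$. For a law $P'$ with carrier hazard $\lambda_{P'}(t\mid1)$, define

$$\theta(P')=a\,P'(Z=1)+\varepsilon\int_0^\tau S_Q(t)\,h_U(t)\,\lambda_{P'}(t\mid1)\,dt .$$

Let $M$ be the carriers' event martingale under $P_0=P^\varepsilon$. By Lemma 1, $U=a+\int h_U\,dM$ for carriers. The Nelson–Aalen expansion therefore gives the influence function

$$a(Z-\varepsilon)+Z\int h_U\,dM=\varphi^\varepsilon .$$

The map $s\mapsto\theta(P_s)$ is smooth, and its derivative at zero is

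$$\varepsilon\Bigl\{\frac a{D_0}+\frac1r\int_0^\tau S_Q\,\Gamma\lambda\,h_U^2\,dt\Bigr\}=\varepsilon\Bigl\{\frac{a^2}{r_0}+\frac{\operatorname{Var}_Q(U)}r\Bigr\}=\varepsilon B .$$

*The information.* The law of the $X_j$ and of the seed does not depend on $s$. Given them, the assay results follow a finite decision tree. The likelihood is the product of the Bernoulli likelihoods of the assayed subjects, so the score is a sum of martingale differences. An assay at $X$ contributes information

$$\frac{e\,\xi^2}{(1+s\xi)\{1-e(1+s\xi)\}}\ \le\ (1+\eta)\frac{\varepsilon}{\kappa}\,\psi(X),$$

once $\varepsilon$ and $s_0$ are fixed small enough. Because $\psi\ge1$,

$$\sum_{j\text{ assayed}}\psi(X_j)\le n_N+\sum_{j=1}^N\{\psi(X_j)-1\}.$$

The total information is therefore at most $(1+\eta)\,\varepsilon NB_1$.

*Conclusion.* A squared-cosine prior on $[0,K/\sqrt N]$ has information $C_0N/K^2$, where $C_0$ is an absolute constant. The limit inferior in the theorem is thus at least

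$$\frac{\varepsilon^2B^2}{(1+\eta)\,\varepsilon B_1+C_0/K^2}.$$

For large $K$ this exceeds $\varepsilon B$. Part 2 of Lemma 1 completes the proof. ∎

#### C.3 Matching

Define (1) by conditioning on $(W,Z)$. Proposition 1 does not require $\varphi$ to be centered, so the stratum-wise optimal designs together give (2). Their cost $b^*$ is the average of the stratum costs.

For the lower bound, carry out the construction above in each stratum $w$, with a common $s$ and with carrier prevalence $\varepsilon_w=\varepsilon\kappa_w$. Let $\omega_w$ be the fixed stratum probabilities, and take

$$\theta(P')=\sum_w\Bigl\{a_wP'(W=w,Z=1)+\omega_w\varepsilon_w\int S_{Q,w}\,h_{U,w}\,\lambda_{P'}(t\mid w,1)\,dt\Bigr\}.$$

Its derivative along the path is $\sum_w\omega_w\varepsilon_wB_w=\varepsilon E(p^*\psi)$. This quantity also bounds $\sigma_1^2/r+\sigma_0^2/r_0$. The information is at most $(1+\eta)\varepsilon N\{E(p^*\psi)-b^*+b\}$, and the conclusion follows as before.

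### D. Proof of Theorem 4

*Convergence of the design.* Suppose that $(\lambda_n,c_n)\to(\lambda,c)$ uniformly. For large $n$, the solutions of (6) share a lower bound $v_*$ and have uniformly bounded derivatives. Every subsequential limit solves (6). By uniqueness, the solutions converge uniformly. Hence $(\hat\pi,\hat m)\to(\pi,m)$ uniformly in probability.

With probability tending to one, every event has $n_i\ge NS(\tau)/2$. The logarithm of the product in (3), evaluated at time $t$, is then

$$-\sum_{T_i<t}V_{1i}\,\hat m(T_i)/n_i+O_P(N^{-1}).$$

Given the cohort, the sum has variance $O_P(N^{-1})$. Its conditional mean tends to $\int_0^t\pi m\lambda$, by consistency of the Nelson–Aalen estimator. The sum is monotone in $t$, so the convergence is uniform. Thus $\max_j|q_j-p^*(X_j)|\to0$ in probability.

*Finite-dimensional limits.* Condition on all $(Z_j,X_j)$, and order the subjects by $T_j$. At step $j$, reveal subject $j$'s subcohort draw, case draw and control draws. Then $q_j$ is predictable, and it equals the conditional probability that $V_j=1$. So the $w_j-1$ are martingale differences bounded by $1/r_0$, with conditional variances $1/q_j-1$.

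Let $Pf=0$ and $Pf^2<\infty$. Then, in probability,

$$\max_j|f_j|/\sqrt N\to0,\qquad N^{-1}\sum_j(1/q_j-1)f_j^2\to E\{(1/p^*-1)f^2\}.$$

By the martingale central limit theorem, $N^{-1/2}\sum_j(w_j-1)f_j$ is asymptotically normal with this variance, conditionally on the cohort. It is therefore asymptotically independent of $N^{-1/2}\sum_jf_j$. Adding the two terms gives variance $E(f^2/p^*)$. The Cramér–Wold device gives joint convergence.

The averages of the martingale differences $V_j-q_j$, $\ w_j-1$ and $(w_j^2-1/q_j)f_j^2$ tend to zero. For the last of these, the conditional variance is at most a constant times $N^{-2}\sum_jf_j^4=o_P(1)$. This proves the limits of $n_N/N$ and $N^{-1}\sum_jw_j^2f_j^2$, and shows that $N^{-1}\sum_jw_j\to1$.

*Equicontinuity.* We use a standard comparison with random signs. Given all the variables so far, draw independent signs $\epsilon_j$ with means $r_0(w_j-1)$. By the martingale property, every nonempty product of distinct $\epsilon_j$ has mean zero given the cohort. So the $\epsilon_j$ are independent symmetric signs, independent of the cohort. For any pointwise measurable class $\mathcal G$, Jensen's inequality gives

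$$E\sup_{f\in\mathcal G}\Bigl|\sum_j(w_j-1)f_j\Bigr|\le r_0^{-1}E\sup_{f\in\mathcal G}\Bigl|\sum_j\epsilon_jf_j\Bigr| .$$

The symmetrized process of a centered Donsker class is asymptotically equicontinuous in mean (van der Vaart and Wellner, 1996, Lemmas 2.3.6 and 2.3.11). Applying the inequality to the increments of the centered class completes the proof. ∎

### E. Proofs of the Corollaries

*Corollary 1.* The bound $m\ge\sqrt\Gamma$ follows from $v\le1$. By (9), $vD^2$ is decreasing. So

$$p_1^*=r+\min\{\sqrt{\Gamma vD^2},\,1-r\}$$

is nonincreasing. As $p_0^*$ increases, $1-\pi=(1-p_1^*)/(1-p_0^*)$ is nondecreasing. Also, $\pi\equiv1$ if and only if $\sqrt\Gamma D(\tau)\ge1-r$.

The solution $\bar D$ of (5) with $p_1\equiv1$ satisfies

$$1+(1-r)/\bar D(t)=e^{\Gamma\Lambda(t)}(1-r_0)/D_0 .$$

So (7) is equivalent to $\sqrt\Gamma\bar D(\tau)\ge1-r$. If $\pi\equiv1$, then $D=\bar D$, and (7) follows.

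Conversely, assume (7). Put $m=\Gamma\bar D/(1-r)$, and solve the linear equation for $v$ in (6). Then $0<v\le1$, and the computation in (9) shows that $v\bar D^2$ is decreasing. Hence $\Gamma v\bar D^2\ge(1-r)^2$ throughout, which means $m\ge\sqrt{\Gamma/v}$. So $(\bar D,v)$ is the solution of (6), and $\pi\equiv1$. ∎

*Corollary 2.* (a) Both $p_0$ and $p_1$ are nondecreasing. So $R$ is smallest at $t=0$ and $\rho=\Gamma$, where it has the stated value. Proposition 1 gives the guarantee. For $r$ between this value and $p_1(0)$, equations (4) and (5) give $p_0(0)=r-D(0)$ and $p_0'(0)<-D'(0)$. The criterion of Theorem 1 then fails near zero. Larger values of $r$ demand more, so they fail too.

(b) Put $m_*=\max\{\sqrt\Gamma,\Gamma r/(1-r)\}$. Since $vm\le m_*$, equation (6) gives

$$1-v\le(1+\Gamma+2m_*)\Lambda(\tau).$$

Thus $v\to1$ and $D\to D_0$ uniformly. The limits follow from (6) and $\pi=D(1+\Gamma/m)/(1-r+D)$. ∎

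*Corollary 3.* The design $p^\circ$ is tight, so it gives the guarantee. For any tight design, (4) gives

$$Ep-r_0=\int_0^\tau S\{p_0'+\lambda(p_1-p_0)\}\,dt=\int_0^\tau S\lambda D\,(1+\Gamma+m+\Gamma/m)\,dt .$$

Put $G(t)=\exp(-\int_0^tc)$ and $F=e^{-\Lambda}D$. Then $-F'=\lambda F(1+\Gamma+m)$, so

$$Ep-r_0=\int_0^\tau G\,\Bigl\{1+\frac{\Gamma}{m(1+\Gamma+m)}\Bigr\}(-F')\,dt .$$

When $m\ge\sqrt\Gamma$, the expression in braces lies between $1$ and $\gamma:=1+\sqrt\Gamma/(1+\sqrt\Gamma+\Gamma)$, and $\gamma\le4/3$. Integration by parts gives

$$\mathcal I(F):=\int_0^\tau G\,(-F')\,dt=D_0-G(\tau)F(\tau)-\int_0^\tau cGF\,dt,$$

which is decreasing in $F$. Since $v\le1$, the comparison theorem for scalar differential equations gives $D^*\le D^\circ$, and hence $F^*\le F^\circ$. Therefore

$$Ep^\circ-r_0\le\gamma\,\mathcal I(F^\circ)\le\gamma\,\mathcal I(F^*)\le\gamma\,(b^*-r_0).\qquad∎$$
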